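# Finite-memory learning algorithms for adaptive MDPs: sharp memory thresholds in the weakly communicating case

Claude

*Autonomous unpublished manuscript*

## Abstract

Iki, Horiguchi, Yasuda and Kurano obtained a sequence of nearly average-optimal adaptive policies for finite Markov decision processes with known rewards and an unknown, regularly communicating transition law. This note asks how much of the past an adaptive policy must remember. Let $K$ be the number of deterministic stationary policies, and allow a policy to randomize and to read the time and the current state. With $K+2$ memory states, one policy is average-optimal for every weakly communicating law and has regret $O(\omega(T)\log T)$. Here $\omega$ is any prescribed function tending to infinity, and the constant depends on the law. In general $\omega$ cannot be removed, even with unlimited memory. Average optimality is still attainable with $K+1$ memory states.

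Both numbers are sharp when $K\ge2$ and the reward is a nonconstant function of the state alone. With $K+1$ states, no regret bound $O(T^{1-\zeta})$ with a fixed $\zeta>0$ holds for all these laws. With $K$ states, even near-optimality is impossible. Without access to the time, the loss can decay exponentially in the number of memory states and, under the same assumption, no faster.

**Keywords:** adaptive Markov decision processes, finite memory, average-optimal adaptive policy, regret, weakly communicating case.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [8] studied Markov decision processes (MDPs) whose unknown transition law has one communicating class and one absolutely transient class. Their Theorem 3.1 gives a sequence of policies, indexed by a vanishing discount rate, whose average rewards tend to the optimal value. Each of these policies stores transition counts and value estimates.

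Later work supplies rates. Logarithmic regret is known for communicating MDPs [9], and regret $\tilde O(\sqrt T)$ for weakly communicating ones [1, 6, 17]. Model-free methods [16] store smaller tables, and for bandits a bounded number of counters suffices [12]. All of these methods keep statistics of the data whose range grows with the horizon $T$.

In this note we show that no such statistics are needed. The sequence in [8] can be replaced by one exactly optimal policy. It works for a larger class and from every initial state, has nearly logarithmic regret, and uses a fixed finite memory. We also find the least size of that memory. With $K$ the number of deterministic stationary policies, the results are as follows.

| Memory states | Attainable for every weakly communicating $q$ | Lower bound |
|---|---|---|
| at most $K$ | | no nearly optimal sequence |
| $K+1$ | regret $O(T^{1-c(q)})$ with $c(q)>0$ | $c(q)$ cannot be bounded away from $0$ |
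| $K+2$ | regret $O(\omega(T)\log T)$ for any $\omega\to\infty$ | |
| $M=Kn$, no clock | loss $O(e^{-c(q)M/K})$ | loss at least $ce^{-M/K}$ for some $q$ |

The lower bounds assume that $K\ge 2$ and that the reward is a nonconstant function of the state. In the first three rows the policy may read the time, which carries no information about the data. The constants in the upper bounds depend on $q$ and may be exponential in the number of states. We do not claim to improve minimax regret bounds.

The closest earlier results concern independent observations. Cover [3, 4] showed that a clock and finite memory suffice for the two-armed bandit and for testing a coin, by looking for runs of growing length. Koplowitz [10] showed that $m+1$ time-varying states are necessary and sufficient for testing $m$ hypotheses about a coin. We borrow both the run tests and the idea of sharing a spare state among all hypotheses. The effect of each further state on coin testing is studied in [2]. Our results without a clock build on Robbins' rule [14] and on the cut argument of Hellman and Cover [5, 7]. For automata in adaptive control see [15], and for finite-memory learning with a known support and a known lower bound on the transition probabilities see [11].

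To our knowledge, the nearly logarithmic regret with bounded memory, the separation between $K+1$ and $K+2$, and the exact thresholds for MDPs are new. Two difficulties do not arise for coins. A stationary policy may have both optimal and non-optimal recurrent classes. Also, a learner may use the state of the controlled system as additional memory.

We now fix the model. The state space is $S=\{1,\dots,N\}$, the action sets $A(i)$ are finite and nonempty, and the reward $r(i,a)$ is known. Put
$$F=\prod_{i\in S}A(i),\qquad K=|F|.$$
We identify $f\in F$ with the stationary policy that uses $f(i)$ at $i$. The state and action at time $t$ are $X_t$ and $\Delta_t$. For a transition law $q=(q_{ij}(a))$, a policy $\pi$ and $X_0=i$, let
$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\sum_{t<T}r(X_t,\Delta_t),\qquad \psi(i,q)=\sup_\pi\psi(i,q|\pi).$$
The *loss* of $\pi$ is $\psi(i,q)-\psi(i,q|\pi)$, and its *regret* is
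$$R_T(i,q|\pi)=T\psi(i,q)-E_\pi\sum_{t<T}r(X_t,\Delta_t).$$
A policy is *adaptively optimal* for a class of laws if its loss is zero for each law and initial state. A sequence of policies is *nearly optimal* if its losses tend to zero.

Let $Q^w$ be the class of *weakly communicating* laws. These are the laws with a nonempty set $E\subset S$ such that:

- $E$ is closed under all actions;
- each state of $E$ leads to every other along a path of positive probability;
- $E$ is reached almost surely from every state under every policy.

The class $Q^*(i_0)$ of [8] consists of those for which $i_0\in E\ne S$.

A policy *has $M$ memory states* if it is generated by a variable $Y_t$, with values in a set of size $M$ and a fixed initial value, according to
$$\Delta_t\sim\alpha_t(\,\cdot\mid X_t,Y_t),\qquad Y_{t+1}\sim u_t(\,\cdot\mid X_t,Y_t,\Delta_t,X_{t+1}).\tag{1.1}$$
The kernels do not depend on $q$, and every draw uses fresh randomness. The policy is *time-invariant* if the kernels do not depend on $t$.

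Write $P_f$ and $r_f$ for the transition matrix and reward vector of $f$, and put $g_f=\psi(\cdot,q|f)$. We use the following standard facts.

**Lemma 1.1** ([13, Chapters 8 and 9]).

(i) *For each $f\in F$ there is a vector $h_f$ such that*
$$g_f=P_fg_f,\qquad g_f+h_f=r_f+P_fh_f.\tag{1.2}$$
*The gain $g_f$ is constant on each recurrent class of $P_f$, and each $g_f(i)$ is an average of these constants.*

(ii) *If $q\in Q^w$, then $\psi(i,q)=g$ does not depend on $i$, and $g_{f^*}\equiv g$ for some $f^*\in F$.*

Section 2 contains the estimates needed for the upper and lower bounds. Section 3 gives the algorithms and proves the theorems. Section 4 has two examples, the second of which shows that $\omega$ is needed.

## 2 Preliminary lemmas

An increasing affine change of the reward multiplies loss and regret by a constant. So in Sections 2 and 3 we assume $1/3\le r\le2/3$.

The first three lemmas serve the upper bounds. Fix $q\in Q^w$ and put $H=\max_f(\max h_f-\min h_f)$. Call $f$ *good* if $g_f\equiv g$, and *bad* otherwise. In the upper bounds, $c$ and $C$ denote positive constants that may depend on $q$.

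A *probe of $f$ of order $n$* consists of $N$ steps with uniformly random actions, followed by $n$ *scored* steps using $f$. Let $\bar r$ be the mean reward of the scored steps.

**Lemma 2.1.** *There is $\kappa\in(0,1/3]$ with the following properties.*

(i) *Every recurrent class of every $f\in F$ has gain either $g$ or at most $g-\kappa$.*

(ii) *For a probe of $f$ of order $n$ from any state, $|E\bar r-m|\le H/n$ for some number $m$. Here $m=g$ if $f$ is good, and $1/3\le m\le g-\kappa$ if $f$ is bad.*

*Proof.* Part (i) holds for small $\kappa$ because there are finitely many recurrent classes. By (1.2), the estimate in (ii) holds with $m=Eg_f(X_N)$, which equals $g$ for good $f$.

A bad $f$ has a recurrent class $B$ of gain less than $g$, and $B\subset E$. Every state leads to $B$ along a path of fewer than $N$ steps. This path can be continued inside $B$ with the actions of $f$. Hence $P(X_N\in B)>0$ from every starting state. Since $g_f\le g$ everywhere, we get $m<g$. There are finitely many policies and starting states, so a small $\kappa$ works for all of them. ∎

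The *trial* $\mathrm{Tr}_n(f,f')$ consists of $n^2$ repetitions of a probe of $f$ followed by a probe of $f'$, all of order $n$. Its scheduled length is
$$\ell_n=2n^2(N+n).$$
After a scored step with reward $r$, the trial is *stopped* with probability $(1-r)/n^2$ in the first probe of a repetition, and with probability $r/n^2$ in the second. The trial is *won* if it is never stopped. A learner with a clock only has to remember whether the trial is still running.

**Lemma 2.2.** *For every $n\ge1$ and every starting state, the probability $p$ of winning $\mathrm{Tr}_n(f,f')$ is at most $1-1/(3n^2)$. Moreover:*

(i) *if $f$ is good, then $p\ge ce^{-n}$, and if also $f'$ is bad, then $p\ge ce^{-(1-\kappa)n}$;*

(ii) *if $f'$ is good, then $p\le Ce^{-n}$, and if also $f$ is bad, then $p\le Ce^{-(1+\kappa)n}$.*

*Proof.* The first scored step gives the first bound.

Run one repetition to its end, ignoring stops. Let $x_1,\dots,x_{2n}$ be its stopping probabilities, and let $\bar r,\bar r'$ be the means of its two probes. Then $\sum x_l=(1-\bar r+\bar r')/n\le2/n$, and
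$$1-\sum x_l\le\prod(1-x_l)\le1-\sum x_l+\tfrac12\Big(\sum x_l\Big)^2.$$
By Lemma 2.1, the probability of completing the repetition without a stop is
$$E\prod(1-x_l)=\exp\Big\{-\frac{1-m+m'}{n}+O(n^{-2})\Big\}$$
for large $n$, uniformly in the starting state. Here $m$ and $m'$ obey the bounds of Lemma 2.1(ii) for $f$ and $f'$ respectively.

In the four cases of the statement, $1-m+m'$ is respectively at most $1$, at most $1-\kappa$, at least $1$, and at least $1+\kappa$. Conditioning successively on the $n^2$ repetitions proves the bounds for large $n$. Since $p>0$ always, a change of constants covers the remaining $n$. ∎

**Lemma 2.3.** *Suppose that the memory set contains $F$ and that the policy uses $f$ whenever $Y_t=f$. Suppose also that the memory never passes in one step between distinct elements of $F$. Let $U_T$ be the number of $t<T$ at which $Y_t$ is not a good element of $F$. Then*
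$$R_T\le H+(1+H)\,EU_T.$$

*Proof.* If $Y_t=f$ is good, then (1.2) shows that $g-r(X_t,\Delta_t)$ is the conditional expectation of $h_f(X_{t+1})-h_f(X_t)$. Such times form at most $U_T+1$ intervals. On each interval $f$ is constant, so these differences sum to at most $H$. Every other step contributes at most $1$. ∎

The next three lemmas serve the lower bounds. They use the following condition.

**Condition (R).** $K\ge2$, and $r(i,a)=r(i)$ is a nonconstant function of the state.

Choose states $j^+,j^-$ with $r(j^+)>r(j^-)$, and let $0<\theta\le1/(4N)$. Since $N\ge2$, we have $\theta\le1/8$. For $f\in F$ define
$$q^f_{ij}(a)=\frac1N\Big(1+\theta\,1_{\{a=f(i)\}}\big(1_{\{j=j^+\}}-1_{\{j=j^-\}}\big)\Big).\tag{2.1}$$
All entries are at least $(1-\theta)/N\ge1/(2N)$, so $q^f\in Q^w$. Put $\beta=\theta(r(j^+)-r(j^-))/N$. The optimal gain is $g=N^{-1}\sum_jr(j)+\beta$. An action other than $f(X_t)$ lowers the expected reward at time $t+1$ by $\beta$.

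Fix an initial state $i_0$ and a policy $\pi$ with $M$ memory states. Write $\mathbb P^f$ for probability under $q^f$, and put $m_t=\sum_f\mathbb P^f(\Delta_t\ne f(X_t))$. Then
$$\sum_fR_T(i_0,q^f|\pi)=K(g-r(i_0))+\beta\sum_{t=0}^{T-2}m_t.\tag{2.2}$$

The pair $W_t=(X_t,Y_t)$ is a Markov chain, and we call its values *points*. Its kernels $P^f_t$ satisfy, entrywise,
$$P_t^{f'}\le\gamma P_t^f\quad(f,f'\in F),\qquad\gamma=(1-\theta)^{-1}\le1+2\theta\le2.\tag{2.3}$$
Let $\mu^f_t$ be the distribution of $W_t$ under $\mathbb P^f$, and put
$$\varepsilon_t=\sum_w\Big(\sum_f\mu_t^f(w)-\max_f\mu^f_t(w)\Big).$$
This is the minimum of $\sum_f\mathbb P^f(\hat f\ne f)$ over all estimates $\hat f$ based on $W_t$, whether randomized or not.

**Lemma 2.4.** *We have $\varepsilon_0=K-1$, $\varepsilon_{t+1}\ge\varepsilon_t/2$, and*
$$\varepsilon_t\le(2N)^N(m_{t+1}+\dots+m_{t+N}).\tag{2.4}$$

*Proof.* The distributions $\mu_0^f$ coincide, which gives $\varepsilon_0$.

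Given $W_t$, simulate one step with a fixed kernel $P_t^{f_0}$ and apply the best estimate for time $t+1$. By (2.3), the total error is at most $2\varepsilon_{t+1}$.

For (2.4), simulate (1.1) from $W_t$, supplying $1,2,\dots,N$ as the next $N$ states. Let $\hat f(l)$ be the action chosen at time $t+l$. Given $W_t$, each simulated trajectory has, under any $q^f$, at least $(2N)^{-N}$ times its simulated probability. If $\hat f\ne f$, that trajectory departs from $f$ at one of the times $t+1,\dots,t+N$. Summing over $f$ gives (2.4). ∎

The next lemma limits what can be learned while the memory follows a single track, even if the track depends on the state of the system. Put $\eta=160N^2\theta$.

**Lemma 2.5.** *Let $t<u$, let $w$ be a point, and let $B$ be a set of points. For $t<s<u$, let $y_s$ be any map from $S$ to the memory set. For the chain started at $W_t=w$, put*
$$x^f=\mathbb P^f\big(Y_s=y_s(X_s)\text{ for all }t<s<u,\ W_u\in B\big).$$
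*Then $x^{f'}\ge\frac1{30}(x^f)^{1+\eta}$ for all $f,f'\in F$.*

*Proof.* For $u=t+1$ this follows from (2.3). Otherwise put $k=u-t-2$, and assume that $x=x^f>0$. Indexing the points $(i,y_s(i))$ by $i$, we can write
$$x=L_0L_1\cdots L_kv.$$
Here $L_0$ is a row vector, $L_1,\dots,L_k$ are substochastic $N\times N$ matrices, and $v$ has entries in $[0,1]$. Primes will denote the same objects for $f'$.

Dropping the restriction on the next memory value shows that $L_l\le Q_l$, where $Q_l$ has row sums $1$ and entries at least $(1-\theta)/N$. Put
$$d_l=\max_i\Big(1-\sum_jL_l(i,j)\Big),\qquad D=\sum_{l=1}^kd_l.$$

Each row sum of $L_{l-1}L_l$ is at most $1-d_l/(2N)$. Group the factors in pairs, once for odd $l$ and once for even $l$, and multiply the two resulting bounds. This gives $x^2\le e^{-D/(2N)}$, that is,
$$D\le4N\log(1/x).\tag{2.5}$$

Next put $v_k=v$ and $v_{l-1}=L_lv_l$. These vectors are nonzero because $x>0$. Let $\bar v_l=v_l/\max v_l$ and $o_l=1-\min\bar v_l$. The entries of $Q_l\bar v_l$ are at least $1/(2N)$ and differ from one another by at most $\theta o_l$. Also
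$$Q_l\bar v_l-d_l\le L_l\bar v_l\le Q_l\bar v_l.$$
Therefore $o_{l-1}\le2N(\theta o_l+d_l)\le o_l/2+2Nd_l$. Since $o_k\le1$, summation gives
$$\sum_{l=1}^ko_l\le2+4ND.\tag{2.6}$$

Finally, fix $l\ge1$ and $i$, and put $z=(L_l\bar v_l)(i)$ and $z'=(L'_l\bar v_l)(i)$. Both $z$ and $1-z$ are one-step expectations of nonnegative functions of the next point. So (2.3) gives
$$z'\ge(1-\theta)z,\qquad1-z'\le(1+2\theta)(1-z).$$
Hence $z-z'\le2\theta\min(z,1-z)\le4\theta z(1-z)$. We also have $1-z\le d_l+o_l$, and $1-y\ge e^{-2y}$ on $[0,1/2]$. It follows that
$$L_l'v_l\ge e^{-8\theta(d_l+o_l)}v_{l-1}.$$
Apply this for $l=k,\dots,1$, and apply (2.3) to $L_0$ and $v$. By (2.5) and (2.6),
$$x^{f'}\ge\tfrac14e^{-8\theta(2+(4N+1)D)}x\ge\frac1{4e^2}\,x^{1+32\theta N(4N+1)}\ge\frac1{30}\,x^{1+\eta}.\qquad∎$$

**Lemma 2.6.** *There is $c>0$, depending only on $N$, $K$ and $\theta$, such that for every $n\ge1$:*

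(i) *$\varepsilon_n\ge c$ if $M\le K$;*

(ii) *$\varepsilon_n\ge cn^{-2\eta}$ if $M=K+1$.*

*Proof.* Put $b=1/(2N(K+1))$. We may assume that $\varepsilon_n<b/2$. Let $t_0$ be the least time such that $\varepsilon_t<b$ for all $t\in[t_0,n]$. By Lemma 2.4, $1\le t_0<n$ and $\varepsilon_{t_0}\ge b/2$.

Let $t_0\le t<n$. For each $f$ and $i$ we have $\mathbb P^f(X_t=i)\ge1/(2N)$, so some point $(i,y)$ has $\mu_t^f(i,y)\ge b$. Choose one such point, and call it an *anchor with label $f$*. Since $\varepsilon_t<b$, anchors with different labels are distinct. Thus $M\ge K$, and exactly $M-K$ points over each state $i$ are unlabelled.

At time $n$, label every point by a best deterministic estimate. Then
$$\varepsilon_n=\sum_f\mathbb P^f(\text{the label of }W_n\text{ is not }f).\tag{2.7}$$

Let $G\subset F$ and $t_0\le t<n$. For the chain started at $W_t=w$ under $q^f$, let $V^f(t,w,G)$ be the probability that the first labelled point strictly after time $t$ has its label in $G$. Put $\sigma=0$ if $M=K$, and $\sigma=\eta$ if $M=K+1$. We claim that
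$$V^{f'}(t,w,G)\ge\tfrac1{30}\,n^{-\sigma}\,V^f(t,w,G)^{1+\sigma}.\tag{2.8}$$
If $M=K$, all points are labelled and (2.3) applies. If $M=K+1$, the unlabelled points at each time before $n$ form the graph of a map on $S$. Split the event according to the time of the first labelled point, and apply Lemma 2.5 to each of the at most $n$ parts. The inequality $\sum x_u^{1+\sigma}\ge n^{-\sigma}(\sum x_u)^{1+\sigma}$ then gives (2.8).

Say that a *crossing starts at $t$* if $W_t$ is an anchor and the next labelled point has a different label. For an anchor $w$ at time $t$ with label $f$, put
$$\chi(t,w)=\max_{f'}V^{f'}(t,w,F\setminus\{f\}).$$
Let $\Lambda(s)$ be the sum of $\chi(t,w)$ over all anchors at times $s\le t<n$. From any point at time $s$, under any of the laws, the probability that a crossing starts at or after $s$ is at most $\Lambda(s)$.

*Case 1: $\Lambda(t_0)\ge1/2$.* Let $s$ be the last time with $\Lambda(s)\ge1/2$. Take an anchor $w$ with label $f$ at a time $t\ge s$. Consider the event that $W_t=w$ and that the last crossing starts at $t$. A crossing that starts at $t$ ends at a time at least $s+1$, and $\Lambda(s+1)<1/2$. By (2.8) and the strong Markov property, the event has $\mathbb P^f$-probability at least
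$$b\cdot\tfrac1{30}n^{-\sigma}\chi(t,w)^{1+\sigma}\cdot\tfrac12.$$
For each $f$ these events are disjoint, and on each of them the final label is not $f$. There are at most $NKn$ anchors. So (2.7) and convexity give
$$\varepsilon_n\ge\frac b{60}\,n^{-\sigma}(NKn)^{-\sigma}2^{-1-\sigma}.$$

*Case 2: $\Lambda(t_0)<1/2$.* Since $\varepsilon_{t_0}\ge b/2$, there are a point $w$ and distinct $f,f'$ with
$$\mu^f_{t_0}(w),\ \mu^{f'}_{t_0}(w)\ge b':=\frac{b}{2NK(K+1)}.$$
The sets $F\setminus\{f\}$ and $F\setminus\{f'\}$ cover $F$. Hence $V^f(t_0,w,F\setminus\{f''\})\ge1/2$ for some $f''\in\{f,f'\}$. Use (2.8) to transfer this bound to the law $q^{f''}$. From the first labelled point after $t_0$, no crossing occurs with probability at least $1/2$. By (2.7),
$$\varepsilon_n\ge\frac{b'}{60}\,n^{-\sigma}2^{-1-\sigma}.$$

In both cases $\varepsilon_n\ge cn^{-2\sigma}$. ∎

## 3 Finite-memory learning algorithms

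We define two finite-memory learning algorithms, FMLA(1) and FMLA(2). Their memory sets are $F\cup\{\mathsf{run}\}$ and $F\cup\{\mathsf{run},\mathsf{wait}\}$. Each retains one stationary policy, the *incumbent*, and tests it against challengers on a timetable fixed in advance. During a test the timetable identifies both policies, so neither has to be stored.

Let $\omega$ be a positive function on the positive integers with $\omega(T)\to\infty$. Replacing it by $\inf_{u\ge T}\omega(u)$, we may assume that it is nondecreasing.

**FMLA($d$), $d=1,2$:**

1. Start with any $f\in F$ in memory. Whenever the memory holds an element of $F$, use that stationary policy. Carry out rounds $k=1,2,\dots$.

2. Round $k$ has one *pass* for each challenger $f'\in F$. This pass has one *slot* $(f,f')$ for each $f\in F$. If the memory is not $f$ when the slot begins, it stays unchanged during the slot. If it is $f$, set it to $\mathsf{run}$ and follow step 3 or step 4.

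3. (For $d=1$.) The slot has length $\ell_{n_k}$, where $n_k=1+\lfloor\frac12\log k\rfloor$. Perform $\mathrm{Tr}_{n_k}(f',f)$. If it is stopped, set the memory to $f$ for the rest of the slot. If it is won, set the memory to $f'$.

4. (For $d=2$.) Put $J_k=\lceil k^{2/3}\rceil$. For $n=1,\dots,J_k$ in turn, the slot contains $\lceil n^2e^n\rceil$ windows of length $\ell_n$. In a window that begins with memory $\mathsf{run}$, perform $\mathrm{Tr}_n(f,f')$.
   - If the trial is won, set the memory to $f$ for the rest of the slot.
   - If it is stopped, set the memory to $\mathsf{wait}$, use $f$ until the window ends, and begin the next window with $\mathsf{run}$.
   - If all trials of the slot are stopped, set the memory to $f'$ at the end of the slot.

5. After the last pass, leave the memory unchanged for $s_k$ steps. Here $s_k=k$ if $d=1$, and $s_k=\lceil e^{k/\omega(k)}\rceil$ if $d=2$.

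All slots, windows and probes begin at deterministic times. Updates that fall between the same two steps are composed. Both algorithms therefore have the form (1.1), and both satisfy the hypotheses of Lemma 2.3.

**Theorem 3.1.** *For every $q\in Q^w$ and every initial state $i$, the following hold.*

(i) *The policy $\pi$ given by FMLA(2), which has $K+2$ memory states, satisfies $R_T(i,q|\pi)=O(\omega(T)\log T)$.*

(ii) *The policy $\pi$ given by FMLA(1), which has $K+1$ memory states, satisfies $R_T(i,q|\pi)=O(T^{1-\kappa/4})$, with $\kappa=\kappa(q)>0$ as in Lemma 2.1.*

*The implied constants depend on $q$ and, in (i), on $\omega$. In particular, both policies are adaptively optimal for $Q^w$, and hence for every $Q^*(i_0)$.*

*Proof.* Let $x_k$ be the probability that the incumbent is bad at the start of round $k$. Let $\delta_k$ be an upper bound on the probability that some good incumbent is replaced during that round. Let $\rho_k$ be a lower bound, valid from every state, on the probability that $f^*$ replaces a bad incumbent in its slot. Then
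$$x_{k+1}\le(1-\rho_k)x_k+\delta_k.\tag{3.1}$$
Indeed, suppose that the round ends with a bad incumbent and that no good one was replaced. Then all incumbents of the round were bad. In particular, the incumbent at the start of the pass of $f^*$ was challenged by $f^*$ and was not replaced.

(i) Consider first a slot whose incumbent $f$ is good. By Lemma 2.2(i), given that order $n$ is reached, all trials of that order are stopped with probability at most
$$(1-ce^{-n})^{n^2e^n}\le e^{-cn^2}.$$
The expected time spent in $\{\mathsf{run},\mathsf{wait}\}$ during the slot is therefore at most
$$C_1=\sum_{n\ge1}\lceil n^2e^n\rceil\,\ell_n\,e^{-c(n-1)^2}<\infty.$$
We may also take $\delta_k=K^2e^{-ck^{4/3}}$. These bounds hold for every challenger, including one that ties with $f$.

Now let $f$ be bad and $f'=f^*$. Put $p_n=\min\{Ce^{-(1+\kappa)n},\,1-1/(3n^2)\}$. By Lemma 2.2, replacement has probability at least
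$$\rho=\prod_{n\ge1}(1-p_n)^{\lceil n^2e^n\rceil}.$$
Every $p_n$ is less than $1$ and $\sum_n n^2e^np_n<\infty$, so $\rho>0$. Thus (3.1) gives $x_k+\delta_k\le Ce^{-ck}$.

Round $k$ has length $e^{O(k^{2/3})}+s_k=e^{o(k)}$. It contains a bad incumbent with probability at most $x_k+\delta_k$. Its expected contribution to $U_T$ is therefore at most
$$K^2C_1+Ce^{-ck}e^{o(k)},$$
which is bounded in $k$.

If round $k+1$ begins before time $T$, then $k\le T$ and $e^{k/\omega(k)}\le T$. Hence $k\le\omega(T)\log T$. Lemma 2.3 now proves (i).

(ii) By Lemma 2.2, we may take $\delta_k=Ck^{-1/2}$ and $\rho_k=ck^{-(1-\kappa)/2}$, with $c\le1$. We claim that $x_k\le Bk^{-\kappa/2}$ for a suitable $B$.

Let $k_0=\lceil4/c^2\rceil$ and $B=\max(k_0,2C/c)$. The claim is trivial for $k\le k_0$. If it holds for some $k\ge k_0$, then (3.1) gives
$$x_{k+1}\le Bk^{-\kappa/2}-\tfrac12cBk^{-1/2}\le B\big(k^{-\kappa/2}-k^{-1}\big)\le B(k+1)^{-\kappa/2}.$$
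This proves the claim.

The expected contribution of round $k$ to $U_T$ is at most $K^2\ell_{n_k}+kx_{k+1}=O(k^{1-\kappa/2})$. Only $O(\sqrt T)$ rounds begin before $T$. Lemma 2.3 proves (ii). ∎

We next remove the clock. The result is a nearly optimal sequence, as in [8], whose members are finite automata.

Fix a cyclic order on $F$. The policy $\pi^n$ has memory set $F\times\{0,\dots,n-1\}$, starts with counter $0$, and uses $f$ in memory state $(f,l)$. After each step it makes a *check* with probability $\tau=1/n$. The check succeeds with probability $r(X_t,\Delta_t)$. A success resets $l$ to $0$, and a failure raises $l$ by one. At the $n$-th consecutive failure, the policy moves to the next element of $F$ with $l=0$. This is a rule of Robbins' type [14], applied to sparsely sampled rewards.

**Theorem 3.2.** *The policy $\pi^n$ is time-invariant and has $Kn$ memory states. For every $q\in Q^w$ there are $c,C>0$ such that*
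$$\psi(i,q)-\psi(i,q|\pi^n)\le Ce^{-cn}\qquad(i\in S,\ n\ge1).$$

*Proof.* Call the period between two successive moves in the cyclic order a *sojourn*. From state $i$ during a sojourn of $f$, the next check succeeds with probability
$$\tau\sum_{t\ge0}(1-\tau)^t(P_f^tr_f)(i).$$
By (1.2), this is within $\tau H$ of $g_f(i)$. It suffices to consider $n$ with $\tau H\le\kappa/3$. Put $a=1-g+\kappa/3$ and $a'=1-g+2\kappa/3$, so that $0<a<a'<1$.

Under $f^*$, each check fails with conditional probability at most $a$. So each check begins a run of $n$ failures with conditional probability at most $a^n$. Every sojourn contains such a run, so a sojourn of $f^*$ has at least $a^{-n}$ checks on average. Its expected length is thus at least $\tau^{-1}a^{-n}$.

In a recurrent class of gain less than $g$, each check fails with conditional probability at least $a'$. Grouping the checks in blocks of $n$ shows that the expected time spent there during one sojourn is at most $\tau^{-1}n(a')^{-n}$. The expected time in transient states of $f$ is bounded independently of $n$. By (1.2) and optional stopping, any sojourn, cut off at time $T$, has conditional expected regret at most
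$$H+E\sum_t\big(g-g_f(X_t)\big)\le C\tau^{-1}n(a')^{-n},$$
where the sum runs over the sojourn.

Let $Z_T$ be the number of sojourns of $f^*$ begun before $T$. At most $K(Z_T+1)$ sojourns begin before $T$ in all. Every check fails with probability at least $1/3$, so the expected remaining length of any sojourn is at most $\tau^{-1}n3^n$. Therefore
$$\tau^{-1}a^{-n}EZ_T\le T+\tau^{-1}n3^n.$$
Combining these bounds gives $\limsup_TR_T/T\le CKn(a/a')^n$, which proves the theorem. ∎

The last theorem shows that the memory sizes in Theorem 3.1 and the exponential order in Theorem 3.2 cannot be improved.

**Theorem 3.3.** *Assume Condition (R), and fix $i_0\in S$ and $\zeta\in(0,1)$. There are a set $\mathcal D\subset Q^w$ of $K$ laws with positive entries, and constants $c>0$ and $T_0$, such that every policy $\pi$ with $M$ memory states satisfies the following.*

(i) *If $M\le K$, then $\max_{q\in\mathcal D}\{\psi(i_0,q)-\psi(i_0,q|\pi)\}\ge c$.*

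(ii) *If $M\le K+1$, then $\max_{q\in\mathcal D}R_T(i_0,q|\pi)\ge cT^{1-\zeta}$ for all $T\ge T_0$.*

(iii) *If $\pi$ is time-invariant, then $\max_{q\in\mathcal D}\{\psi(i_0,q)-\psi(i_0,q|\pi)\}\ge ce^{-M/K}$.*

*Proof.* Take $\theta=\zeta/(320N^2)$, so that $2\eta=\zeta$, and let $\mathcal D$ be the family (2.1). By (2.2) and (2.4),
$$\sum_fR_T(i_0,q^f|\pi)\ge-K+\frac{\beta}{N(2N)^N}\sum_{n=1}^{T-N-2}\varepsilon_n.$$
Since the loss equals $\limsup_TR_T/T$, parts (i) and (ii) follow from Lemma 2.6.

For (iii), fix $\tau\in(0,1)$ and put $\nu^f=\tau\sum_t(1-\tau)^t\mu_t^f$. This distribution is stationary for the chain that follows $P^f$ with probability $1-\tau$ and otherwise restarts from $W_0$. These $K$ chains are irreducible on a common set of points, and their kernels still satisfy (2.3). On that set define
$$\phi_f(w)=\frac{\nu^f(w)}{\sum_{f'\ne f}\nu^{f'}(w)}.$$

Let $x'<x$ be consecutive values of $\phi_f$, and put $B=\{\phi_f\ge x\}$. For each chain, the stationary flow out of $B$ equals the flow into $B$. Denote this positive number by $I^{f'}$ for the chain of $f'$. Comparing the outgoing flows and then the incoming flows gives
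$$\frac x\gamma\sum_{f'\ne f}I^{f'}\le I^f\le x'\gamma\sum_{f'\ne f}I^{f'}.$$
Thus $x\le\gamma^2x'$. This is the cut argument of [7], applied to one law against the sum of the others.

The sets $\{\phi_f>1\}$ are disjoint. So for some $f$, this set has at most $NM/K$ points. Since $\min\phi_f\le1$ and $\log\gamma\le2\theta\le1/(2N)$, we obtain
$$\max\phi_f\le\gamma^{2NM/K}\le e^{M/K}.$$

Let $\varepsilon$ be the least total error in estimating the law from one point drawn from the corresponding $\nu$. Let $B_f$ be the set where a best deterministic estimate equals this $f$. Then
$$1-\varepsilon\le\nu^f(B_f)\le e^{M/K}\sum_{f'\ne f}\nu^{f'}(B_f)\le e^{M/K}\varepsilon.$$
Hence $\varepsilon\ge\frac12e^{-M/K}$.

For a time-invariant policy, the estimate constructed for (2.4) does not depend on $t$. Therefore
$$\tfrac12e^{-M/K}\le(2N)^N\,\tau\sum_t(1-\tau)^t(m_{t+1}+\dots+m_{t+N}).$$
The chains $W_t$ are finite and homogeneous, so $m_t$ has a Cesàro limit $\bar m$. As $\tau\to0$, the right side tends to $N(2N)^N\bar m$. By (2.2), the $K$ losses sum to $\beta\bar m$. This proves (iii). ∎

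Under Condition (R), then, $K+1$ is the least number of memory states that permits an adaptively optimal policy for $Q^w$. It is also the least common bound on the memory of a nearly optimal sequence. Likewise, $K+2$ is the least number that permits regret $O(T^{1-\zeta})$ throughout $Q^w$ for a fixed $\zeta\in(0,1)$.

The same thresholds hold for the class $Q^*(i_0)$ of [8] if, in addition, some state $j_0\ne i_0$ has a single action and $r$ is nonconstant on $S\setminus\{j_0\}$. To see this, use (2.1) on $S\setminus\{j_0\}$ and let $j_0$ lead to $i_0$.

## 4 Two examples

**The six-state model of [8].** Its action sets have sizes $2,2,2,2,3,2$, so $K=96$. By Theorem 3.1, a clock and $98$ memory states, which fit in seven bits, give average optimality and regret $O(\omega(T)\log T)$. This holds for every weakly communicating law on these states and actions.

**The factor $\omega$ is needed.** We show that $O(\log T)$ regret on $Q^*(i_0)$ can be impossible even with unlimited memory. The mechanism is a state that may or may not be reachable, as in the impossibility result of [6].

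Let $S=\{1,2,3\}$ and $i_0=1$. State 1 has actions $a$ and $b$, with rewards $1/2$ and $0$. States 2 and 3 have one action each, with rewards $1$ and $0$. Action $a$ stays at state 1, and state 3 leads to state 1. The remaining transitions are as follows.

- Under $q^0$, action $b$ stays at state 1, and state 2 leads to state 1.
- Under $q^\delta$ with $0<\delta<1$, action $b$ moves to state 2 with probability $\delta$, and state 2 returns to state 1 with probability $\delta/2$. Otherwise the state is unchanged.

All these laws belong to $Q^*(1)$.

Let $n_a$ and $n_b$ count the uses of $a$ and $b$ before time $T$. Under $q^0$ the optimal gain is $1/2$, and $R_T=\frac12En_b$. Under $q^\delta$ the optimal gain is $2/3$, with bias $h(1)=0$ and $h(2)=2/(3\delta)$. Action $a$ falls short in the optimality equation by $1/6$, so $R_T\ge\frac16En_a$.

Suppose that $R_T(1,q^0|\pi)\le B\log T$ for large $T$. By Markov's inequality, $n_b\le4B\log T$ with probability at least $1/2$ under $q^0$. A history that stays at state 1 has likelihood ratio $(1-\delta)^{n_b}$ under $q^\delta$ relative to $q^0$. Hence
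$$R_T(1,q^\delta|\pi)\ge\tfrac1{12}\,(T-4B\log T)\,(1-\delta)^{4B\log T}.$$
For small enough $\delta$, this exceeds $\sqrt T$ for all large $T$. So no policy has regret $O(\log T)$ throughout $Q^*(1)$. By Theorem 3.1(i), four memory states attain $O(\omega(T)\log T)$ on this class for any prescribed $\omega\to\infty$.
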